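# Linear Separation via Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ examples that are separable with margin $\gamma$, the Perceptron finds a separator after $1/\gamma^2$ updates. The Optimistic Perceptron of Hanashiro and Abernethy (2020) needs $\tilde O(1/\gamma)$, and later methods need $\tilde O(\gamma^{-2/3})$. These faster methods read the numerical margin of every example, whereas the Perceptron only asks which examples are wrong. Is the numerical information necessary? We show that it is not. An algorithm that can only list the mistakes of a classifier and add up a set of examples finds a separator in $\tilde O(\gamma^{-2/3})$ passes, in any dimension. The algorithm is randomized. If mistakes may be judged against a threshold, it is deterministic, and it matches the lower bound for deterministic algorithms that see exact margins. We also show that $\tilde O(1/\gamma)$ passes suffice when each pass reveals only the number and the sum of the examples below a threshold.

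## 1 Introduction

The Perceptron (Rosenblatt, 1958) and its batch version (Duda and Hart, 1973) are driven by mistakes: they find misclassified examples and add them to the weight vector. The classical guarantee is $O(1/\gamma^2)$ updates (Novikoff, 1962; see Tyurin, 2024, for a normalized batch version). Soheili and Peña (2012) reduced this to $\tilde O(1/\gamma)$. Hanashiro and Abernethy (2020) reached the same rate with optimistic updates on *pseudoexamples*, which are weighted averages of the data, and Wang et al. (2023) unified several such methods. Karmarkar, O'Carroll and Sidford (2026a, 2026b) obtained $\tilde O(\gamma^{-2/3})$ matrix-vector products, matching a deterministic lower bound of Kornowski and Shamir (2025).

Hanashiro and Abernethy attribute their speedup to optimism and pseudoexamples. They argue that their loop over the data costs no more than the Perceptron's search for a mistake. However, the two loops return different information. The Perceptron's loop makes one comparison per example, while theirs returns $n$ real numbers and accumulates them in an exponent. All of the accelerated methods above use such numbers. Cutting plane methods need only mistakes, but their usual bounds grow with the dimension. We know of no earlier method that sees only mistakes and improves on $1/\gamma^2$ without a polynomial dependence on $n$ or on the dimension.

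We show that mistakes suffice for the optimal exponent $2/3$. The main ingredient is a substitute for optimistic exponential weights that tolerates adversarial relative errors of inverse polylogarithmic size in every number it reads.

**Outline.** Section 2 gives the model, the algorithm and the main theorems. Section 3 shows why exact margins cannot simply be reconstructed. Section 4 states a guarantee for each player of an underlying game and combines them. The appendices contain the implementation and the proofs of those guarantees.

## 2 Main Result

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for orthogonal projection onto a subspace $V$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. An interval of rounds $(s,t]$ consists of integers. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(n/\gamma)$, and nothing that depends on the dimension.

### 2.1 Problem statement

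Given examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$, put $a_i=y^{(i)}x^{(i)}$. We assume $n\ge2$ and $\|a_i\|\le1$. For a known $\gamma\in(0,1/2]$, we assume that some $w^*$ satisfies
$$\|w^*\|\le1/\gamma,\qquad \langle a_i,w^*\rangle\ge1\quad\text{for all } i\in[n].$$
In particular, $\|a_i\|\ge\gamma$. The goal is a *separator*, a vector $w$ with $\langle a_i,w\rangle>0$ for all $i$. A *pseudoexample* is a convex combination of the $a_i$.

Let $\mathcal M(w,\theta)=\{i:\langle a_i,w\rangle\le\theta\}$. We consider three kinds of queries, each costing one pass over the data.

- A **mistake query** returns the set $\mathcal M(w,\theta)$. It is **plain** if $\theta=0$.
- A **sum query** takes $Q\subseteq[n]$ and returns $\sum_{i\in Q}a_i$.
- A **batch query** returns only $|\mathcal M(w,\theta)|$ and $\sum_{i\in\mathcal M(w,\theta)}a_i$.

A batch query supplies the update of the batch Perceptron with margin $\theta$, without identifying any example. We count queries and do not charge for other computation.

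### 2.2 Propose and correct

Fix $\sigma>0$ and let $\mu$ be the Gaussian measure $\mathcal N(0,\frac{\sigma^2}{4}I)$. A *center* of a convex set $\mathcal K$ is a point such that every closed halfspace containing it holds at least a third of the $\mu$-mass of $\mathcal K$. The mean of $\mu$ conditioned on $\mathcal K$ is a center. Indeed, a halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

Our algorithms share the following loop. They differ in the reply rule of line 4, which is given in Section 4.

**Algorithm 1** (parameters $T$ and $\sigma$)

1. Set $\mathcal K\leftarrow\mathbb R^d$, $V\leftarrow\{0\}$ and $t\leftarrow1$.
2. While $t\le T$, perform lines 3–6.
3. *Propose* a center $\hat w$ of $\mathcal K$.
4. Compute a *reply* to $\hat w$: a finite, possibly empty, set $\mathcal C$ of pseudoexamples.
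5. If some $u\in V^\perp$ with $\|u\|\le\sigma$ satisfies $\langle c,\hat w+u\rangle\ge\frac12$ for all $c\in\mathcal C$, then *accept*. Set $\hat w_t\leftarrow\hat w$, $w_t\leftarrow\hat w+u$, $V\leftarrow V+\operatorname{span}(u)$ and $t\leftarrow t+1$.
6. Otherwise *reject*. Choose $c\in\operatorname{conv}\mathcal C$ with $\langle c,\hat w\rangle+\sigma\|P_{V^\perp}c\|<\frac12$, and set $\mathcal K\leftarrow\{w\in\mathcal K:\langle c,w-\hat w\rangle\ge0\}$.
7. Return $\frac1T\sum_{t=1}^Tw_t$.

The vector $c$ in line 6 exists by the minimax theorem.

**Theorem 1.**

*(a) A deterministic algorithm finds a separator with $\tilde O(\gamma^{-2/3})$ mistake queries and sum queries.*

*(b) A randomized algorithm finds a separator with probability at least $3/4$ using $\tilde O(\gamma^{-2/3})$ plain mistake queries and sum queries.*

Let $A$ be the matrix with rows $a_i$. Kornowski and Shamir (2025) prove that a deterministic algorithm accessing the data through products $Aw$ and $A^\top p$ needs $\tilde\Omega(\gamma^{-2/3})$ of them to find a separator, on instances of size polynomial in $1/\gamma$. One such product answers a mistake query or a sum query. Hence **the deterministic complexity in part (a) is $\tilde\Theta(\gamma^{-2/3})$**. For randomized lower bounds in the associated matrix games, see Wu and Fang (2026).

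The rate of the Optimistic Perceptron can be attained with even less information.

**Theorem 2.** *A deterministic algorithm finds a separator with $\tilde O(1/\gamma)$ batch queries.*

## 3 Example

One might try to prove Theorem 1 by recovering $Aw$ through binary search and running a known method. This fails because all examples share one threshold.

Take $d=1$ and $a_i=\frac12+\frac{i}{2n}$. Run any deterministic procedure that makes $q$ mistake and sum queries, where $n\ge8(q+1)^2$. Each mistake query compares all the $a_i$ with a single number. Some open subinterval of $[\frac12,1]$ of length $1/(2q+2)$ contains none of these numbers, and its middle half contains more than $q$ examples.

Some nonzero perturbation of those examples therefore preserves all the queried sums. Scale it so that its largest entry has magnitude $1/(10q+10)$. It then changes no answer. Thus recovering the margins of even one unit vector to accuracy $\gamma$ takes $\Omega(1/\gamma)$ queries, which exceeds the entire budget of Theorem 1.

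## 4 Motivation: Optimism at Low Precision

Shared thresholds do give coarse *relative* accuracy cheaply, because they can be placed on a geometric grid. We design a game in which this is enough.

### 4.1 Separation as a betting game

In round $t$, example $i$ has a *deficit* $g_{t,i}$, which measures how far $\langle a_i,w_t\rangle$ falls below a target. The proposal $\hat w_t$ gives a forecast $\hat g_{t,i}$ of this deficit, as in optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013).

Each example places a bet $q_{t,i}\ge0$ and earns $q_{t,i}g_{t,i}$. The bets define a pseudoexample. By classifying that pseudoexample well, the learner keeps the total wealth from growing. If a large cumulative deficit would make an example rich, then no example can have one. This use of wealth follows the coin-betting view of Orabona and Pál (2016).

### 4.2 The strategies

The learner's guarantee is that its forecasts are accurate along every fixed direction.

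**Theorem 3.** *For every reply rule, Algorithm 1 rejects at most*
$$M=\frac{6}{\gamma^2\sigma^2}+3T\log\big(2+2\sigma\sqrt T\big)$$
*proposals. Every proposal and every $w_t$ has norm at most $2\sigma\sqrt M$. Moreover,*
$$\sum_{t=1}^T\langle a,w_t-\hat w_t\rangle^2\le\sigma^2\|a\|^2\qquad\text{for all }a\in\mathbb R^d.\tag{1}$$

The rejection step is the center of gravity method (Levin, 1965; Newman, 1965) with a Gaussian prior. Charging errors to newly learned directions is also central to Karmarkar, O'Carroll and Sidford (2026a), who maintain a numerical low-rank model of the data. Our learner keeps no such model.

We next describe the strategy of a single example, dropping the index $i$. Write $G_I=\sum_{t\in I}g_t$. A *dyadic interval* of level $\ell\ge0$ has the form $(j2^\ell,(j+1)2^\ell]$. Let $\mathcal D(s,t]$ be the partition of $(s,t]$ into maximal dyadic intervals. Put
$$B=\lfloor\log_2T\rfloor+1,\qquad \varepsilon=(1000B)^{-2},\qquad \rho_I=(1+\varepsilon)^{-\operatorname{level}(I)-1}.$$
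Note that $|\mathcal D(s,t]|\le2B$ for $0\le s\le t\le T$. A *reading* of a quantity $x$ is any number $\operatorname{rd}(x)$ with
$$|\operatorname{rd}(x)-x|\le\varepsilon\max(|x|,1/T).$$
Each $G_I$ is read once, and its reading is stored.

The example plays in epochs. It keeps a stake $W$, initially $1$, and the last round $s$ of the previous epoch, initially $0$. In round $t$ it computes
$$\tilde X_t=\operatorname{rd}(\hat g_t)+\sum_{I\in\mathcal D(s,t-1]}\rho_I\operatorname{rd}(G_I).$$

- If $|\tilde X_t|\le100$, the round is *active* and the bet is $q_t=W(100+\tilde X_t)/20000$.
- If $\tilde X_t>100$, the bet is $0$ and the epoch ends *up*. Set $W\leftarrow1.7W$ and $s\leftarrow t$.
- If $\tilde X_t<-100$, the bet is $0$ and the epoch ends *down*. Set $W\leftarrow0.7W$ and $s\leftarrow t$.

The factors $\rho_I$ slightly favor short intervals. The surplus earned at each time scale then pays for the reading errors at the next.

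**Theorem 4.** *Suppose that $\hat g_t<2$ for all $t$ and that $\sum_{t\le T}(g_t-\hat g_t)^2\le1$. Then, for every choice of readings,*
$$1+\sum_{t=1}^Tq_tg_t\ \ge\ 0.4\exp\big(G_{(0,T]}/200\big).$$

Steinhardt and Liang (2014) gave regret bounds that depend only on an expert's own forecast errors, assuming exact losses. Theorem 4 has the same feature but needs only readings.

With batch queries an example cannot keep a private state, so we need a second strategy. Let $k=\lceil2\log_2n\rceil$ and $T=k^{2J}$ for an integer $J$. Define
$$\phi(x)=1+x_++\sum_{l=1}^k2^{l-1}(x-l)_+,$$
and let $\phi'$ be its right derivative. For $0\le j\le J$, let $D_j=24k^j$, and let $s_j(t)$ be the largest multiple of $k^{2j}$ that is smaller than $t$. The bets at scale $j$ are
$$q^{(j)}_{t,i}=\phi'\left(\frac{G_{(s_j(t),\,t-1],\,i}+\hat g_{t,i}}{D_j}\right).\tag{2}$$

**Theorem 5.** *Suppose that $\sum_{t\le T}(g_{t,i}-\hat g_{t,i})^2\le1$ for all $i$, and that $\sum_iq^{(j)}_{t,i}g_{t,i}\le0$ for all $t$ and $j$. Then $G_{(0,T],i}\le24k\sqrt T$ for all $i$.*

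### 4.3 Combining the guarantees

**Proof of Theorem 1.** We prove both parts using *scaled queries*, which return $\{i:\langle a_i,w\rangle\le\theta\kappa_i\}$. The units $\kappa_i$ are fixed and may be unknown, but for a known $\Lambda\ge1$ they satisfy
$$\|a_i\|/\Lambda\le\kappa_i\le1.\tag{3}$$
For part (a), take $\kappa_i=\Lambda=1$. For part (b), Appendix A.1 obtains (3) with probability at least $3/4$, with $\Lambda=O(\sqrt{\log n})$ and $O(\log n)$ plain queries per scaled query.

Set
$$T=\lceil\gamma^{-2/3}\rceil,\qquad H=200\log(3n\Lambda/\gamma),\qquad\sigma=\frac{T}{8\Lambda H}.$$
Define the deficits by
$$g_i(w)=\frac1{\Lambda\sigma}\left(\frac14-\frac{\langle a_i,w\rangle}{\kappa_i}\right),\qquad g_{t,i}=g_i(w_t),\qquad\hat g_{t,i}=g_i(\hat w_t).$$
By (1) and (3), $\sum_t(g_{t,i}-\hat g_{t,i})^2\le1$ for every $i$.

To reply to a proposal $\hat w$, first find $Q=\{i:g_i(\hat w)\ge2\}$. If $Q$ is nonempty, reply with the average of its examples. For $i\in Q$ and $\|u\|\le\sigma$ we have $g_i(\hat w+u)\ge1$, so $\langle a_i,\hat w+u\rangle<\frac14$. The proposal is therefore rejected. It follows that accepted proposals satisfy $\hat g_{t,i}<2$ for all $i$.

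If $Q$ is empty, each example computes its bet $q_i$ by the strategy of Theorem 4, with forecast $g_i(\hat w)$. Its state changes only if the proposal is accepted. If all bets vanish, the reply is empty. Otherwise the reply is the rounded version of $\sum_iq_ia_i/\sum_iq_i$ constructed in Appendix A.3. In either case, acceptance implies
$$\sum_iq_{t,i}\langle a_i,w_t\rangle\ge\frac14\sum_iq_{t,i}.\tag{4}$$

Since $\kappa_i\le1$, inequality (4) gives $\sum_i\kappa_iq_{t,i}g_{t,i}\le0$. Multiply the bound of Theorem 4 by $\kappa_i$ and sum over $i$:
$$0.4\sum_i\kappa_i\exp\big(G_{(0,T],i}/200\big)\le\sum_i\kappa_i\le n.$$
As $\kappa_i\ge\gamma/\Lambda$, we get $G_{(0,T],i}\le H$ for every $i$. Hence
$$\Big\langle a_i,\sum_tw_t\Big\rangle=\kappa_i\Big(\frac T4-\Lambda\sigma G_{(0,T],i}\Big)\ge\frac{\kappa_iT}8>0,$$
and the output is a separator.

By Theorem 3, the number of proposals is at most
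$$T+M=T+\frac{384\Lambda^2H^2}{\gamma^2T^2}+3T\log\big(2+2\sigma\sqrt T\big)=\tilde O(\gamma^{-2/3}).$$
We take one vector of readings per proposal, and one for each of the at most $2T$ dyadic intervals in $(0,T]$. By Appendices A.2 and A.3, each vector of readings and each reply costs $\tilde O(1)$ queries. In part (b) we stop if this budget is exceeded, which cannot happen when (3) holds. ∎

**Proof of Theorem 2.** Let $T=k^{2J}$ be the smallest power of $k^2$ that is at least $1/\gamma$. Set
$$\sigma=\frac{\sqrt T}{96k},\qquad g_i(w)=\frac{1/2-\langle a_i,w\rangle}{\sigma}.$$
Given a proposal $\hat w$, use $g_i(\hat w)$ as the forecast in (2). Reply with the pseudoexamples $\sum_iq^{(j)}_{t,i}a_i/\sum_iq^{(j)}_{t,i}$, for all $j$ whose denominator is positive.

Batch queries suffice to compute this reply. The function $\phi'$ is a linear combination of the indicators of $\{x\ge l\}$ for $0\le l\le k$. With $s=s_j(t)$, the argument of $\phi'$ in (2) is at least $l$ exactly when
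$$i\in\mathcal M\Big(\hat w+\sum_{s<\tau<t}w_\tau,\ \ \frac{t-s}2-l\sigma D_j\Big).$$
Thus $(J+1)(k+1)$ batch queries give all the numerators and denominators.

Inequality (1) and the acceptance test supply the two hypotheses of Theorem 5. Therefore, for all $i$,
$$\Big\langle a_i,\sum_tw_t\Big\rangle\ge\frac T2-24k\sigma\sqrt T=\frac T4>0.$$
Finally, $1/\gamma\le T\le k^2/\gamma$, so the number of proposals is at most $T+M=\tilde O(1/\gamma)$. ∎

## 5 Conclusion

Accelerated linear separation does not require numerical margins. Mistake sets and unweighted sums give the optimal deterministic exponent $2/3$, and batch Perceptron updates with their counts give exponent $1$.

These results bound the number of passes. The logarithmic factors and constants are large, and computing centers is costly, so we claim no practical speedup. Two questions remain open. The best deterministic exponent for batch queries lies between $2/3$ and $1$. We also do not know whether randomness is necessary in Theorem 1(b) for general data.

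## Appendix A. Algorithmic details

### A.1 Thresholds from plain mistakes

Let $r=\lceil\log_2(8n)\rceil$ and $\lambda=\sqrt{2\log(16nr)}$. Draw independent vectors $\xi_1,\dots,\xi_r\sim\mathcal N(0,\lambda^{-2}I)$ and put
$$\kappa_i=\max_j|\langle a_i,\xi_j\rangle|,\qquad\Lambda=2\lambda.$$
A standard normal $Z$ satisfies $\Pr(|Z|<\frac12)\le\frac12$ and $\Pr(|Z|>\lambda)\le2e^{-\lambda^2/2}$. Hence (3) fails for some $i$ with probability at most $n2^{-r}+2nre^{-\lambda^2/2}\le\frac14$.

To answer a scaled query $(w,\theta)$, obtain the $2r$ sets $\mathcal M(w\pm\theta\xi_j,0)$. The required set is their union if $\theta\ge0$, and their intersection if $\theta<0$.

If the inputs have a constant feature of magnitude $\Omega(1)$, its coordinate vector can replace the $\xi_j$. Part (b) is then deterministic.

### A.2 Readings

By Theorem 3 and (3), every $g_i(\hat w)$ and every $G_{I,i}$ has magnitude at most $\Gamma=2H+2T\sqrt M$. For a real number $x$,
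$$G_{I,i}\ge x\iff\Big\langle a_i,\sum_{t\in I}w_t\Big\rangle\le\Big(\frac{|I|}4-\Lambda\sigma x\Big)\kappa_i.$$
So one scaled query compares $G_{I,i}$ with $x$ for all $i$ at once. The same holds for $g_i(\hat w)$.

Make these comparisons at the points $\pm(1+\varepsilon)^j\varepsilon/T$ for $j=0,1,\dots$, until their magnitude exceeds $\Gamma$. Report $0$ for a value in the central cell. For any other cell, report its endpoint nearer to $0$. This gives valid readings for all examples with $O(\varepsilon^{-1}\log(\Gamma T/\varepsilon))=\tilde O(1)$ scaled queries.

### A.3 Pseudoexamples from sums

Let $p=q/\|q\|_1$, and let $b=\tilde O(1)$ be the least positive integer with $2^b\ge16n\sigma\sqrt M$. Put $m_i=\lceil2^bp_i\rceil$ and $\bar p=m/\|m\|_1$. The reply is $\sum_i\bar p_ia_i$. It takes $b+1$ sum queries, one for each binary digit of the $m_i$.

We have $\|\bar p-p\|_1\le2n2^{-b}$ and $\|w_t\|\le2\sigma\sqrt M$, so
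$$\Big|\sum_i(\bar p_i-p_i)\langle a_i,w_t\rangle\Big|\le\frac14.$$
Acceptance gives $\sum_i\bar p_i\langle a_i,w_t\rangle\ge\frac12$, and (4) follows.

## Appendix B. Proofs of the players' guarantees

### B.1 Proof of Theorem 3

The vectors $w_t-\hat w_t$ are mutually orthogonal and have norm at most $\sigma$. Bessel's inequality gives (1).

Stop the run at any moment, with current sets $\mathcal K$ and $V$. Suppose that $j$ rejections have occurred, using the vectors $c_1,\dots,c_j$. Each $c_l$ is a pseudoexample, so $\|c_l\|\le1$ and $\langle c_l,w^*\rangle\ge1$. In particular $c_l\ne0$. Every cut passes through a center, so
$$\mu(\mathcal K)\le(2/3)^j.\tag{5}$$

For a lower bound, consider the symmetric set
$$E=\Big\{z:\ \|P_Vz\|\le\tfrac12,\quad|\langle P_{V^\perp}c_l,z\rangle|\le\sigma\|P_{V^\perp}c_l\|\ \text{ for all }l\le j\Big\}.$$
Let $\hat w$ and $V_l\subseteq V$ be the proposal and the subspace at the $l$th rejection. For $z\in E$,
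$$\langle c_l,w^*+z\rangle\ge\tfrac12-\sigma\|P_{V^\perp}c_l\|\ge\tfrac12-\sigma\|P_{V_l^\perp}c_l\|>\langle c_l,\hat w\rangle.$$
Thus $w^*+E\subseteq\mathcal K$. By the symmetry of $E$,
$$\mu(w^*+E)=e^{-2\|w^*\|^2/\sigma^2}\int_E\cosh\big(4\langle w^*,z\rangle/\sigma^2\big)\,d\mu(z)\ge e^{-2/(\gamma\sigma)^2}\mu(E).$$

Under $\mu$, the components $P_Vz$ and $P_{V^\perp}z$ are independent. A standard normal $Z$ satisfies $\Pr(|Z|\le x)\ge x/2$ for $0\le x\le1$. Since $\dim V\le T$, bounding each coordinate in $V$ by $1/(2\sqrt T)$ gives
$$\mu\big(\|P_Vz\|\le\tfrac12\big)\ge\big(2+2\sigma\sqrt T\big)^{-T}.$$

Šidák's inequality (1967) states that jointly Gaussian centered variables satisfy $\Pr(|Z_l|\le b_l\text{ for all }l)\ge\prod_l\Pr(|Z_l|\le b_l)$. Each remaining constraint in $E$ allows two standard deviations, so together they hold with probability at least $0.95^j$. Therefore
$$\mu(\mathcal K)\ge e^{-M/3}\,0.95^j.\tag{6}$$
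Since $\log(0.95\cdot\frac32)>\frac13$, inequalities (5) and (6) give $j\le M$.

It also follows that $\mu(\mathcal K)\ge e^{-M/2}$ throughout the run. For a proposal $\hat w\neq0$, the halfspace $\{w:\langle w,\hat w\rangle\ge\|\hat w\|^2\}$ has measure at least $\mu(\mathcal K)/3$ and at most $e^{-2\|\hat w\|^2/\sigma^2}$. As $M\ge2$, this gives $\|\hat w\|\le\sigma\sqrt M$. Hence $\|w_t\|\le\sigma\sqrt M+\sigma\le2\sigma\sqrt M$. ∎

### B.2 Proof of Theorem 4

Put $\delta_t=g_t-\hat g_t$, so that $|\delta_t|\le1$ and $g_t<3$. Fix an epoch that begins after round $s$, and let $X_t=G_{(s,t]}$.

**Step 1: $\tilde X_t$ tracks $X_t$.** Consider a round $t$ of the epoch, and assume inductively that $|X_\tau|\le102$ for $s\le\tau<t$. Every dyadic interval $I\subseteq(s,t-1]$ then has $|G_I|\le204$. Since $0\le1-\rho_I\le\varepsilon B$,
$$|\rho_I\operatorname{rd}(G_I)-G_I|\le408\,\varepsilon B.\tag{7}$$
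Summing over at most $2B$ intervals gives $|\tilde X_t-X_{t-1}-\operatorname{rd}(\hat g_t)|\le0.01$.

If $\hat g_t<-400$, the epoch ends down and $X_t\le-98$. Otherwise $|\operatorname{rd}(\hat g_t)-\hat g_t|\le0.01$, and so $|\tilde X_t-X_t|\le1.02$. We conclude the following.

- In an active round, $|X_t|\le102$, which continues the induction.
- If the epoch ends down, then $X_t\le-98$.
- If the epoch ends up, then $X_{t-1}\ge97$ and $X_t\le105$.

**Step 2: the errors do not accumulate.** Let $(s,v]$ be the active rounds of the epoch, and write $\mathcal D=\mathcal D(s,v]$. We claim that
$$2\sum_{t\in(s,v]}\tilde X_tg_t\ge X_v^2-3.\tag{8}$$

Consider a dyadic interval $I\subseteq(s,v]$ with right endpoint $e_I$. If $I\in\mathcal D$, then $I$ appears in $\tilde X_t$ for all $t\in(e_I,v]$. Otherwise its parent lies in $(s,v]$. In that case a left child appears exactly during the rounds of its right sibling, and a right child never appears.

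Let $U$ range over the dyadic intervals in $(s,v]$ of positive level, with left and right halves $U'$ and $U''$. The left side of (8) equals $S_1+S_2+S_3$, where
$$S_1=2\sum_{t\in(s,v]}\operatorname{rd}(\hat g_t)\,g_t,\qquad S_2=2\sum_U\rho_{U'}\operatorname{rd}(G_{U'})\,G_{U''},\qquad S_3=2\sum_{I\in\mathcal D}\rho_I\operatorname{rd}(G_I)\,G_{(e_I,v]}.$$
We use the elementary bound
$$2\operatorname{rd}(x)\,y\ge2xy-\varepsilon(x^2+y^2+T^{-2}).\tag{9}$$

For $S_1$, note that $2\hat g_tg_t=g_t^2+\hat g_t^2-\delta_t^2$ and $g_t^2\le2\hat g_t^2+2\delta_t^2$. Then (9) gives $2\operatorname{rd}(\hat g_t)g_t\ge g_t^2-2\delta_t^2-\varepsilon T^{-2}$. Hence
$$S_1\ge\sum_{t\in(s,v]}g_t^2-2-\varepsilon.$$

For $S_2$, put $\lambda_I=(1+\varepsilon)^{-\operatorname{level}(I)}$. Then $\rho_{U'}=\lambda_U$ and $(1+\varepsilon)\lambda_U=\lambda_{U'}=\lambda_{U''}$. By (9) and $G_U=G_{U'}+G_{U''}$,
$$2\rho_{U'}\operatorname{rd}(G_{U'})G_{U''}\ge\lambda_UG_U^2-\lambda_{U'}G_{U'}^2-\lambda_{U''}G_{U''}^2-\varepsilon T^{-2}.$$
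These terms telescope over the binary trees rooted at the members of $\mathcal D$. There are at most $T$ intervals $U$, so
$$S_2\ge\sum_{I\in\mathcal D}\lambda_IG_I^2-\sum_{t\in(s,v]}g_t^2-\varepsilon.$$

Finally, $X_v^2=\sum_{I\in\mathcal D}\big(G_I^2+2G_IG_{(e_I,v]}\big)$. By Step 1, all interval sums in $(s,v]$ have magnitude at most $204$, so (7) applies to each $I\in\mathcal D$. Together with $1-\lambda_I\le\varepsilon B$ and $|\mathcal D|\le 2B$, this gives
$$\sum_{I\in\mathcal D}\lambda_IG_I^2+S_3\ge X_v^2-10\cdot204^2\,\varepsilon B^2\ge X_v^2-\tfrac12.$$
Adding the three estimates proves (8).

**Step 3: compounding.** By (8), an epoch with stake $W$ earns at least
$$W\,\frac{(X_v+100)^2-10003}{40000}.$$
This is always at least $-0.3W$. If the epoch ends up, then $X_v\ge97$ and it is at least $0.7W$. Thus each completed epoch earns at least the change it makes to the stake.

Now let $W$ and $s$ denote the state after round $T$. The completed epochs earn at least $W-1$ in total, and an unfinished epoch loses at most $0.3W$. So $1+\sum_tq_tg_t\ge0.7W$.

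Since $\log1.7\ge105/200$ and $\log0.7\ge-98/200$, Step 1 gives
$$\log W\ge\frac{G_{(0,s]}}{200}\ge\frac{G_{(0,T]}-102}{200}.$$
The theorem follows from $0.7e^{-0.51}\ge0.4$. ∎

### B.3 Proof of Theorem 5

The function $\phi$ is convex and satisfies $0\le\phi'\le\phi$, so $\phi(x+1)\le e\,\phi(x)$. Also, $\phi(x)\le2^k$ implies $x\le k$.

We prove the following claim by induction on $j$. For every block $(s,s+k^{2j}]\subseteq(0,T]$ with $s$ a multiple of $k^{2j}$,
$$G_{(s,t],i}\le kD_j\qquad\text{for all }i\text{ and all }t\text{ in the block}.\tag{10}$$
The case $j=J$ gives the theorem.

Fix such a block. Put
$$\delta_{t,i}=g_{t,i}-\hat g_{t,i},\qquad x_{t,i}=\frac{G_{(s,t],i}}{D_j},\qquad\hat x_{t,i}=x_{t,i}-\frac{\delta_{t,i}}{D_j},\qquad\Psi_t=\sum_i\phi(x_{t,i}).$$
Then $\Psi_s=n$ and $q^{(j)}_{t,i}=\phi'(\hat x_{t,i})$. It suffices to show that $\Psi_t\le2^k$ throughout the block.

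Applying convexity at $\hat x_{t,i}$ and at $x_{t,i}$ gives
$$\phi(x_{t,i})-\phi(x_{t-1,i})\le\frac{\phi'(\hat x_{t,i})\,g_{t,i}}{D_j}+\frac{\big(\phi'(x_{t,i})-\phi'(\hat x_{t,i})\big)\,\delta_{t,i}}{D_j}.$$
By hypothesis, the first term has a nonpositive sum over $i$. Both derivatives in the second term lie in $[0,e\,\phi(x_{t,i})]$, because $|\hat x_{t,i}-x_{t,i}|\le1$. Therefore
$$\Psi_t-\Psi_{t-1}\le\frac e{D_j}\sum_i\phi(x_{t,i})\,|\delta_{t,i}|.\tag{11}$$

For $j=0$, the block is a single round, and (11) gives $\Psi_{s+1}\le n+\frac e{24}\Psi_{s+1}$. Hence $\Psi_{s+1}\le2n\le2^k$.

For $j\ge1$, split the block into $k^2$ sub-blocks of length $k^{2j-2}$, and consider one that begins after round $s'$. Since $kD_{j-1}=D_j$, the induction hypothesis gives $x_{t,i}\le x_{s',i}+1$ throughout this sub-block. Thus $\phi(x_{t,i})\le e\,\phi(x_{s',i})$. By Cauchy–Schwarz, the sum of $|\delta_{t,i}|$ over the sub-block is at most $k^{j-1}$. Summing (11), every round $t$ of the sub-block satisfies
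$$\Psi_t\le\Big(1+\frac{e^2}{24k}\Big)\Psi_{s'}.$$
Multiplying over at most $k^2$ sub-blocks yields
$$\Psi_t\le n\exp(e^2k/24)\le2^{k/2}\cdot2^{k/2}=2^k.$$
This proves (10). ∎
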